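# A short proof of the approximation guarantee for threshold voltage optimization

Claude

*Autonomous unpublished manuscript*

Daboul, Held, Vygen, and Wittke gave a primal-dual algorithm for assigning threshold voltages to the gates of a circuit. Suppose that faster levels never use less power or increase a delay, and that a path can be accelerated only through its own gates. Then the algorithm spends at most $k$ times the optimum extra power, where $k$ is the largest number of gates on a path.

We reprove this theorem for the same algorithm and any number of voltage levels. The proof is a local-ratio induction whose invariant is the claimed inequality itself. It needs no dual solution, double counting, or fractional solution.

Additional Key Words and Phrases: $V_t$ optimization; leakage power; local ratio; time-cost tradeoff

## 1 INTRODUCTION

Lowering the threshold voltage ($V_t$) of a gate makes it faster but increases its leakage. Choosing a level for every gate so as to meet the timing constraints with little power is closely related to the discrete time-cost tradeoff problem.

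Daboul, Held, Vygen, and Wittke [5] proposed an algorithm that repeatedly accelerates a gate of minimum reduced cost on a violated path. Their main theorem, restated as Theorem 1 below, bounds its approximation ratio by the depth $k$. The proof introduces a dual variable for every pair of a path and an assignment that violates it. It establishes two identities for these variables and concludes with a ten-step chain of sums over gates, levels, and pairs.

For two levels, the algorithm is an adaptation of the set cover algorithm of Bar-Yehuda and Even [2]. That algorithm also has a well-known analysis by the local-ratio technique [1, 3].

Koufogiannakis and Young [6] proved a $\Delta$-approximation guarantee for covering problems in which each constraint depends on at most $\Delta$ variables. Their potential argument is the shortest other route to Theorem 1 that we know. In their discussion of local ratio [6, Section 5], they also split the cost of an integer variable into one part per increment and reduce only the part for the next increment. This is the closest earlier work. Skutella [7] used a related splitting to normalize time-cost tradeoff instances.

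Daboul, Held, and Vygen [4] later obtained the ratio $k/2$ for the time-cost tradeoff problem of depth $k\ge 2$. They use a different algorithm, based on LP rounding.

## 2 OUR CONTRIBUTION

We prove the theorem of [5] at full strength by reading a run of the algorithm backwards. Measured in reduced costs, the output is free at the end of the run. Undoing an iteration that subtracted $\gamma$ makes the output at most $k\gamma$ more expensive, and the optimum at least $\gamma$ more expensive. At the start of the run, reduced costs are true costs.

The proof has the following properties:

- Compared to [5], it drops the dual variables, their index set, both identities, and all exchanges of summation. No lower bound on the optimum is constructed.
- Compared to the potential argument of [6], it stays with the discrete variables of the algorithm. It does not embed the levels in a continuous domain, verify step sizes, or round. It uses one function instead of a fractional cost and a separate residual cost.
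- It invokes no external result, not even the local-ratio theorem.

The ingredients are not new. The induction is that of the local-ratio technique [1, 3], and the splitting into increments is the one described in [6]. For two levels our argument is the classical one, and we do not claim to shorten that case. Our contribution is a direct and complete proof of Theorem 1 in which the general case costs only a renaming of variables.

Section 3 defines the problem. Section 4 contains the algorithm, an example, and the proof. Section 5 treats some variants, and Section 6 concludes.

## 3 PRELIMINARIES

We use the model of [5]. An instance has an acyclic timing graph $G=(V,E)$, a set $\mathcal G$ of gates, and levels $1,\dots,z$, from fastest to slowest. The gates correspond to disjoint sets of edges. All paths run from a source of $G$ to the set $V_{\rm out}$ of sinks. We write $\mathcal G(P)$ for the set of gates with an edge on $P$, and $k=\max_P|\mathcal G(P)|\ge 1$.

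An *assignment* is a map $\varphi:\mathcal G\to\{1,\dots,z\}$, and $\mathbb 1$ is the assignment that puts all gates on level 1. An assignment determines edge delays, whose sum along $P$ is $d_\varphi(P)$. If $P$ has delay bound $T$, then $\mathrm{slack}(P,\varphi)=T-d_\varphi(P)$. The slack of a vertex or an edge is the least slack of a path through it. The total negative slack is

$$\mathrm{TNS}(\varphi)=\sum_{v\in V_{\rm out}}\min\{0,\mathrm{slack}(v,\varphi)\}.$$

Gate $g$ consumes $\mathrm{power}(g,i)$ on level $i$, where

$$\mathrm{power}(g,1)\ge\dots\ge\mathrm{power}(g,z)\ge 0 .$$

This monotonicity is implicit in [5], whose proof uses that reduced costs are nonnegative. Section 4.3 shows that it cannot be omitted. The *power increase* of $\varphi$ is

$$\mathrm{inc}(\varphi)=\sum_{g\in\mathcal G}\big(\mathrm{power}(g,\varphi(g))-\mathrm{power}(g,z)\big).$$

Minimizing the total power is equivalent to the following problem:

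$$\text{minimize } \mathrm{inc}(\varphi)\quad\text{subject to}\quad \mathrm{TNS}(\varphi)=\mathrm{TNS}(\mathbb 1). \tag{1}$$

## 4 $V_t$ OPTIMIZATION ALGORITHM

Algorithm 1 is the algorithm of [5]. To shorten it we write $s(v)=\min\{0,\mathrm{slack}(v,\mathbb 1)\}$ and set $\mathrm{power}(g,0)=\infty$, so that a gate on level 1 has infinite reduced cost. Ties are broken arbitrarily.

```
1  for all gates g:  φ(g) ← z,  c_g ← power(g, z−1) − power(g, z)
2  while some v ∈ V_out has slack(v, φ) < s(v) do
3      P ← a path of least slack ending in v
4      g* ← a gate of P with least c_g;  γ ← c_g*
5      for all gates g of P:  c_g ← c_g − γ
6      φ(g*) ← φ(g*) − 1
7      c_g* ← power(g*, φ(g*)−1) − power(g*, φ(g*))
8  return φ
```

**Algorithm 1:** The $V_t$ optimization algorithm of [5]

### 4.1 Example

Let a gate $a$ drive two gates $b$ and $b'$, so $k=2$. Let $z=3$ and $T=4$, and let every gate have delay $i$ on level $i$. The steps $3\to2$ and $2\to1$ cost 3 and 2 for $a$, and they cost 2 and 4 for each of $b$ and $b'$.

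The optimum takes both steps of $a$ and pays 5. The run below takes the first step of every gate and pays 7. The last two columns show what remains of the costs of these two sets of steps.

| Iteration | $P$ | $\gamma$ | $g^*$ | Output | Optimum |
|---|---|---|---|---|---|
| start | | | | 7 | 5 |
| 1 | $ab$ | 2 | $b$ | 3 | 3 |
| 2 | $ab'$ | 1 | $a$ | 1 | 2 |
| 3 | $ab'$ | 1 | $b'$ | 0 | 1 |

In every row the output costs at most twice as much as the optimum. The proof establishes this from the bottom row upwards.

### 4.2 Algorithm Analysis

We make the two assumptions of [5].

**A1** No edge delay increases when the level of a gate is lowered.

**A2** A path becomes faster only if one of its own gates is lowered. That is, $d_\psi(P)<d_\varphi(P)$ implies $\psi(g)<\varphi(g)$ for some $g\in\mathcal G(P)$.

**Theorem 1** ([5]). *Let power be nonincreasing in the level, and let A1 and A2 hold. Then Algorithm 1 returns a feasible solution $\bar\varphi$ of Problem (1), and every optimum solution $\varphi^*$ satisfies*

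$$\mathrm{inc}(\bar\varphi)\le k\cdot\mathrm{inc}(\varphi^*).$$

*The running time is $O(z|\mathcal G|\theta)$, where $\theta$ is the time needed to find and traverse a critical path.*

*Proof.* **Feasibility and running time.** By A1, each term of $\mathrm{TNS}(\psi)$ is at most the corresponding term $s(v)$ of $\mathrm{TNS}(\mathbb 1)$. So $\psi$ is feasible if and only if $\mathrm{slack}(v,\psi)\ge s(v)$ for all $v\in V_{\rm out}$, which is the stopping condition in line 2. For feasible $\psi$, the path chosen in line 3 therefore has $\mathrm{slack}(P,\varphi)<s(v)\le\mathrm{slack}(P,\psi)$. By A2,

$$\psi(g)<\varphi(g)\quad\text{for some } g\in\mathcal G(P). \tag{2}$$

Taking $\psi=\mathbb 1$ shows that $P$ has a gate with finite reduced cost, so $\gamma<\infty$ and $\varphi(g^*)>1$. Every iteration lowers one level, so the algorithm stops after at most $(z-1)|\mathcal G|$ iterations. Each takes time $O(\theta)$.

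**Power.** Rename the variable $c_g$ to $c(g,i)$ while $g$ is on level $i$. Its starting value $\mathrm{power}(g,i-1)-\mathrm{power}(g,i)\ge0$ does not depend on the run, so we may set all these values at the outset and omit line 7. In terms of the current values, define

$$C(\psi)=\sum_{g\in\mathcal G}\ \sum_{i=\psi(g)+1}^{z}c(g,i).$$

At the start the inner sums telescope, so $C(\psi)=\mathrm{inc}(\psi)$. It thus suffices to prove, by backward induction over the run, that

$$C(\bar\varphi)\le k\cdot C(\varphi^*). \tag{3}$$

All variables stay nonnegative, because line 5 subtracts their minimum on $P$. A gate $g$ leaves level $i$ only when $c(g,i)=0$, and this variable never changes again. Hence $C(\bar\varphi)=0$ at the end, and (3) holds there.

Now undo an iteration that began with the assignment $\varphi$. This adds $\gamma\ge0$ to $c(g,\varphi(g))$ for the at most $k$ gates of $P$, so the left side of (3) grows by at most $k\gamma$. By (2) with $\psi=\varphi^*$, one of these variables occurs in $C(\varphi^*)$, so the right side grows by at least $k\gamma$. Thus (3) also holds before the iteration. ∎

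The two corollaries in [5] follow at once.

**Corollary 2.** *Under the assumptions of Theorem 1, the total power of $\bar\varphi$ is at most $k$ times that of $\varphi^*$.*

*Proof.* Add $\sum_g\mathrm{power}(g,z)\le k\sum_g\mathrm{power}(g,z)$ to the inequality of Theorem 1. ∎

**Corollary 3.** *Under the assumptions of Theorem 1, the sum of the values $\gamma$ used up to any point of the run is at most $\mathrm{inc}(\varphi^*)$.*

*Proof.* The quantity $C(\varphi^*)$ starts at $\mathrm{inc}(\varphi^*)$, falls by at least $\gamma$ in each iteration, and stays nonnegative. ∎

### 4.3 Sharpness of the analysis

A small change to the example in [5] shows that the factor $k$ is tight. Take a chain of $k\ge2$ gates with $z=2$ and $T=1$, where all delays are 0 on level 1. The first gate has slow delay 2 and acceleration cost $1+\epsilon$, with $\epsilon>0$. Each other gate has slow delay $1/k$ and acceleration cost 1. The optimum accelerates only the first gate. Algorithm 1 accelerates that gate last, after all the others. The ratio $(k+\epsilon)/(1+\epsilon)$ tends to $k$ as $\epsilon\to0$.

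Monotone power is necessary as well. Take a single gate with powers $1,2,0$ on levels $1,2,3$, where exactly levels 1 and 2 are feasible. Then $k=1$, but the algorithm pays 2 and the optimum pays 1.

## 5 VARIANTS

We keep the assumptions of Theorem 1. The proof of the power bound uses the timing model only through (2). It therefore extends to the following two variants from [5].

### 5.1 Constraints on all edges

Suppose that feasibility means $\mathrm{slack}(e,\varphi)\ge\min\{0,\mathrm{slack}(e,\mathbb 1)\}$ for every edge $e$. Let line 2 look for a violating edge, and let line 3 choose a path of least slack through it. The assignment $\mathbb 1$ is still feasible, and (2) follows as before with $e$ in place of $v$. Theorem 1 thus holds for this problem too.

### 5.2 Several paths per timing update

The derivation of (2) works for any path $P$ ending in $v$ with $\mathrm{slack}(P,\varphi)<s(v)$. Moreover, (2) involves only the levels of the gates of $P$. So we may collect several gate-disjoint paths of this kind and process them in turn without updating the timing. Each still satisfies (2) when it is processed, and the factor $k$ is preserved.

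## 6 CONCLUSIONS

Under monotone power and the assumptions A1 and A2, the guarantee of [5] follows from one inequality that holds at the end of the run and is preserved when an iteration is undone. Once each level has its own reduced cost variable, the classical local-ratio induction handles any number of levels. The lower bound that the algorithm computes is a by-product of this argument and is not needed to prove the guarantee.
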